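\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}

\newcommand{\sF}{{\mathsf F}}
\newcommand{\sG}{{\mathsf G}}
\newcommand{\sH}{{\mathsf H}}
\newcommand{\sJ}{{\mathsf J}}
\newcommand{\sL}{{\mathsf L}}
\newcommand{\sP}{{\mathsf P}}
\newcommand{\sfc}{{\mathsf c}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\Hx}{{\mathcal X}}
\newcommand{\Hl}{{\mathcal V}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\mcF}{{\mathscr F}}
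\newcommand{\mcG}{{\mathscr G}}
\newcommand{\mcL}{{\mathscr L}}
\newcommand{\ps}[1]{\langle #1 \rangle}
\newcommand{\wn}{{\widetilde\nabla}}

\title{The Fully Stochastic Primal-Dual Algorithm\\ on Infeasible Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual algorithm of Bianchi, Hachem and Salim minimizes a composite
convex function whose terms and linear operator are only seen through samples.
Its user cannot know whether the problem is feasible. The infeasible case is
studied here. With steps $n^{-a}$, the averaged iterates approach the solution
set of the closest feasible problem if $a>2/3$ and this set is bounded. They
converge to a solution if $a>3/4$ and a multiplier exists. Both exponents are
sharp. In particular, on a two-asset Markowitz problem, every $a\in(1/2,2/3]$
leads almost surely to an explicit wrong portfolio. Dividing the steps by the
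size of the dual iterates removes both thresholds. For stochastic linear
constraints with least violation $\delta$, this rule reaches the error
$N^{-1/2}+\delta^{1/2}N^{-1/4}$ from $N$ samples without knowing $\delta$. This
rate is shown to be minimax optimal for $\delta\geq N^{-1/2}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A large number of constrained learning and estimation tasks take the form
\begin{equation}
\label{pb}
\min_{x\in\Hx}\ \sF(x)+\sG(x)+\sH(\sL x),
\end{equation}
where $\sL$ is a linear map between two Euclidean spaces $\Hx$ and $\Hl$, and
where $\sF$, $\sG$, $\sH$ are convex. Bianchi, Hachem and Salim~\cite{bhs}
considered the situation where $\sF$, $\sG$, the conjugate $\sH^\star$ and $\sL$
itself are all unknown expectations. Their algorithm uses one sample per
iteration and steps $(\gamma_n)\in\ell^2\setminus\ell^1$. Assuming that the
Lagrangian has a saddle point, they proved that the weighted averages of the
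iterates $(x_n,\lambda_n)$ converge to such a point.

An observer who does not know $\sL$ has no way to check that~\eqref{pb} is even
feasible. In the portfolio example of~\cite{bhs}, feasibility means that a
target return can be reached with assets whose mean returns are unknown. We
therefore ask: \emph{what does the algorithm compute when the problem is
infeasible?}

Let $v$ be the least norm element of $\cl(\sL\dom\sG-\dom\sH)$. The natural
candidate is a solution of the \emph{closest feasible problem}
\begin{equation}
\label{cfp}
\min_{x\in\Hx}\ \sJ(x),\qquad \sJ(x):=\sF(x)+\sG(x)+\sH(\sL x-v).
\end{equation}
In this paper, it is shown that this guess is right or wrong depending on the
steps. The mechanism is the following. With $\tau_n=\gamma_1+\dots+\gamma_n$,
the dual iterate behaves like $\tau_nv$. It enters the primal update through a
\emph{random} matrix, and so creates a noise of size $\tau_n$. Three series,
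$\sum\gamma_n^2$, $\sum\gamma_n^2\tau_n$ and $\sum\gamma_n^2\tau_n^2$, then
govern respectively the estimation of $v$, the optimality of the averages, and
their convergence. For $\gamma_n\propto n^{-a}$, the thresholds are $1/2$, $2/3$
and $3/4$. On a portfolio problem, the algorithm samples a Gibbs measure when
$a=2/3$, and ignores the objective function when $a<2/3$. A simple normalization
of the steps repairs this defect. For linear constraints, it also attains the
minimax rate, which drops from $N^{-1/2}$ to $N^{-1/4}$ when the problem is
infeasible and $\sL$ is sampled.

Infeasible problems have been much studied when $\sL$ is known. The linear
escape of the iterates goes back to Pazy~\cite{pazy}. It is used for detecting
infeasibility in~\cite{adll} and, with random coordinate updates, in~\cite{ppr}.
Convergence to the closest feasible problem is known for the primal-dual hybrid
gradient method under linear constraints~\cite{mal}, for its random block
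coordinate versions~\cite{lm,sj}, and for the Douglas--Rachford
algorithm~\cite{bm}. The closest results to our positive ones are those of
Andrews, Carpentier and Taylor~\cite{act} on the augmented Lagrangian method,
which extend~\cite{cg} and do not require a multiplier. In all these works
the constraint operator is known, so that the above noise is absent. Sampled
coupling matrices with unbounded iterates are treated in~\cite{no}, where the
aim is to approximate a saddle point. Finally, under equality constraints,
\eqref{cfp} is a simple bilevel problem with the squared residual as inner
function. For smooth data, dedicated methods such as~\cite{cao} reach an inner
gap of order $N^{-1/2}$ up to logarithms, which corresponds to an error
$N^{-1/4}$ on the residual. We are not aware of earlier work on the two upper
thresholds, on the wrong limits, on the lower bound, or on a method whose rate
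adapts to $\|v\|$.

The results are stated and discussed in Section~\ref{sec:pb}. They are proven in
Sections~\ref{sec:main} to~\ref{sec:norm}.

\paragraph*{Some notations.}
We write $\Gamma_0(\Hx)$ for the proper lower semicontinuous convex functions on
$\Hx$, and $h^\star$ for the conjugate of $h$. For a convex set $K$, the
indicator function is $\iota_K$, the normal cone at $x$ is $N_K(x)$, and the
projection is $\Pi_K$. We put $t^\pm=\max(\pm t,0)$. The letter $C$ stands for a
deterministic constant that can change from line to line.

\section{Problem description and main results}
\label{sec:pb}

The model is that of~\cite{bhs}. Let $(\Xi,\mcG,\mu)$ be a complete probability
space. Let $f:\Xi\times\Hx\to\bR$, $g:\Xi\times\Hx\to(-\infty,\infty]$ and
$p:\Xi\times\Hl\to(-\infty,\infty]$ be proper convex normal
integrands~\cite[Chap.~14]{rw}, and let $L$ be an integrable random linear map
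from $\Hx$ to $\Hl$. Set
\[
\sF(x)=\bE_\mu f(\cdot,x),\quad \sG(x)=\bE_\mu g(\cdot,x),\quad
\sP(\lambda)=\bE_\mu p(\cdot,\lambda),\quad \sL=\bE_\mu L,
\]
with the convention $\infty-\infty=\infty$. We suppose that $\sF$ is finite,
$\sG\in\Gamma_0(\Hx)$ and $\sP\in\Gamma_0(\Hl)$, and we put $\sH=\sP^\star$. Let
$\wn f(s,x)\in\partial f(s,x)$ be jointly measurable.

Let $(\xi_n)_{n\geq1}$ be i.i.d.\ with law $\mu$, let
$\mcF_n=\sigma(\xi_1,\dots,\xi_n)$, and let $\bE_n$ be the conditional
expectation given $\mcF_n$. From a deterministic point $(x_0,\lambda_0)$, the
algorithm of~\cite{bhs} is
\begin{equation}
\label{algo}
\begin{split}
x_{n+1}&=\prox_{\gamma_{n+1}g(\xi_{n+1},\cdot)}\bigl(x_n-\gamma_{n+1}
(\wn f(\xi_{n+1},x_n)+L(\xi_{n+1})^T\lambda_n)\bigr),\\
\lambda_{n+1}&=\prox_{\gamma_{n+1}p(\xi_{n+1},\cdot)}
\bigl(\lambda_n+\gamma_{n+1}L(\xi_{n+1})x_n\bigr).
\end{split}
\end{equation}
Its output is $\bar x_n=\tau_n^{-1}\sum_{k=1}^n\gamma_kx_k$, where
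$\tau_n=\sum_{k=1}^n\gamma_k$.

Denote by $\sJ_\star$ the value of Problem~\eqref{cfp}, which we suppose finite,
and by $\cZ$ its solution set. Then $v=0$ exactly when~\eqref{pb} is feasible.
Since $\ps{v,w-v}\geq0$ for all $w\in\sL\dom\sG-\dom\sH$, every $x_\star\in\cZ$
satisfies, with $u_\star:=\sL x_\star-v$,
\begin{equation}
\label{normal}
-\sL^Tv\in N_{\dom\sG}(x_\star)\quad\text{and}\quad v\in N_{\dom\sH}(u_\star).
\end{equation}

\begin{theorem}
\label{th:main}
Suppose that the following assumptions hold.
\begin{enumerate}
\item\label{mom} $\|L\|\in\mcL^2(\mu)$, and $\|\wn f(s,x)\|\leq\beta(s)(1+\|x\|)$
with $\beta\in\mcL^2(\mu)$. There are $\varphi\in\mcL^2(\mu)$ and
$\kappa\in\mcL^1(\mu)$ such that
\begin{equation}
\label{minor}
g(s,\cdot)\geq\ps{\varphi(s),\cdot}+\kappa(s)\quad\mu\text{-a.e.}
\end{equation}
\item\label{rep} There are $x_\star\in\cZ$ and $\nu,\psi\in\mcL^2(\mu)$ such that
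\begin{gather*}
\nu(s)\in N_{\dom g(s,\cdot)}(x_\star)\ \ \mu\text{-a.e.},\qquad
\bE_\mu\nu=-\sL^Tv,\\
\bE_\mu\psi=u_\star,\qquad \bE_\mu p^\star(\cdot,\psi(\cdot))=\sH(u_\star).
\end{gather*}
When $v=0$, we take $\nu=0$.
\item\label{step} The steps are positive and nonincreasing, $\gamma_{n+1}$ is
$\mcF_n$-measurable, and $\tau_n\to\infty$ almost surely (a.s.).
\end{enumerate}
Put $\sigma^2=\bE_\mu\|L^Tv+\nu\|^2$ and, for $j=0,1,2$, consider the condition
\begin{equation}
\tag{$S_j$}
\sum_n\gamma_{n+1}^2\bigl(1+\sigma^2\tau_n^j\bigr)<\infty\quad\text{a.s.}
\end{equation}
\begin{enumerate}[(i)]
\item Under $(S_0)$, $x_n/\tau_n\to0$ and $\lambda_n/\tau_n\to v$ a.s.
\item Under $(S_1)$, if $\cZ$ is bounded, then $\dist(\bar x_n,\cZ)\to0$ a.s.
\item Suppose that there is $\lambda_\star\in\Hl$ such that, for each $x\in\cZ$,
one can find $\mcL^2(\mu)$ selections $\varphi_g$ of $\partial g(\cdot,x)$ and
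$\varphi_p$ of $\partial p(\cdot,\lambda_\star)$ with
\begin{equation}
\label{mult}
0\in\partial\sF(x)+\bE_\mu\varphi_g+\sL^T\lambda_\star,\qquad
\bE_\mu\varphi_p=\sL x-v.
\end{equation}
Then, under $(S_2)$, the sequence $(x_n,\lambda_n-\tau_nv)$ is a.s.\ bounded, and
$\bar x_n$ converges a.s.\ to a $\cZ$-valued random variable.
\end{enumerate}
\end{theorem}

Some comments on the assumptions are in order. Assumption~\ref{mom} is a mild
moment condition. Assumption~\ref{rep} asks for square integrable
representations of the normal vector $-\sL^Tv$ and of the point $u_\star$. If
$\cl\dom g(s,\cdot)=\cl\dom\sG$ a.e., then $\nu=-\sL^Tv$ is suitable
by~\eqref{normal}, and $\sigma^2=\bE_\mu\|(L-\sL)^Tv\|^2$. A function $\nu$ also
exists when $g$ picks at random the indicator of one of finitely many sets
whose normal cones obey the sum rule. If
$p(s,\lambda)=\sP_0(\lambda)+\ps{c(s),\lambda}$ with $c\in\mcL^2(\mu)$, one takes
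$\psi=u_\star+c-\bE_\mu c$. This covers stochastic equality, inequality and conic
constraints.

Part (ii) needs no multiplier. This matters because a nonzero $v$ never lies in
the interior of $\sL\dom\sG-\dom\sH$. Condition~\eqref{mult} is the analogue
for~\eqref{cfp} of the representation of saddle points required in~\cite{bhs}.

When $v=0$, or when $L$ and the domain of $g$ are deterministic, we can take
$\sigma=0$, and the three conditions reduce to $(\gamma_n)\in\ell^2$. When
$\sigma>0$ and $\gamma_n=\gamma_1n^{-a}$ with $a\leq1$, Condition $(S_j)$ reads
\[
a>\frac{j+1}{j+2}.
\]

\begin{example}
\label{ex}
In the Markowitz problem of~\cite{bhs}, $\xi$ is the vector of returns,
$f(\xi,x)=\ps{x,\xi}^2$, $g$ is the indicator of the simplex $\Delta$,
$L(\xi)=\xi^T$, and $p(\xi,\lambda)=\sfc\lambda$, where $\sfc$ is the target
return. Problem~\eqref{cfp} asks for the least risky portfolio among those whose
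mean return is closest to $\sfc$. If $\bE_\mu\|\xi\|^4<\infty$, then
Assumptions~\ref{mom} and~\ref{rep} hold for every $\sfc$. So does the hypothesis
of (iii), because the constraints are polyhedral.
\end{example}

The next theorem shows that the exponents $2/3$ and $3/4$ cannot be improved.

\begin{theorem}
\label{th:sharp}
\begin{enumerate}[(i)]
\item In Example~\ref{ex}, take two assets with bounded returns
$\xi=(\xi',\xi'')$, a common mean $m\neq\sfc$, and different variances. Then
$v=m-\sfc$ and $\cZ=\{(t_\star,1-t_\star)\}$, where
\[
t_\star=\Pi_{[0,1]}(t_\circ),\qquad
t_\circ=\frac{\bE_\mu[\xi''(\xi''-\xi')]}{\bE_\mu(\xi'-\xi'')^2}\neq\frac12 .
\]
Let $x_0\in\Delta$ and $\gamma_n=\gamma_1n^{-a}$ with $1/2<a\leq2/3$, and write
$x_n=(t_n,1-t_n)$. Almost surely, $\tau_n^{-1}\sum_{k=1}^n\gamma_k\delta_{t_k}$
converges weakly to the law $\pi$ on $[0,1]$ with density proportional to
\[
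\rho(t)=\exp\Bigl(-\frac b2(t-t_\circ)^2\Bigr),\qquad
b=\begin{cases}8/(9v^2\gamma_1^3)&\text{if }a=2/3,\\
0&\text{if }a<2/3.\end{cases}
\]
In particular, $\bar x_n$ converges a.s.\ to a point which is not in $\cZ$. For
$a<2/3$, this point is $(1/2,1/2)$.
\item Let $\Hx=\Hl=\bR$, $f=g=0$, $p(\xi,\lambda)=-\lambda$, and let $L(\xi)=\xi$
be uniform on $\{-1,1\}$. Then $v=1$, $\cZ=\bR$, and~\eqref{mult} holds with
$\lambda_\star=0$. Let $x_0=\lambda_0=0$, and let
$(\gamma_n)\in\ell^2\setminus\ell^1$ be any deterministic nonincreasing sequence
that violates $(S_2)$. Then $|\bar x_n|\to\infty$ in probability.
\end{enumerate}
\end{theorem}

Choosing $a>3/4$ as a precaution would slow the algorithm down on feasible
problems. It is better to let the dual iterates set the steps:
\begin{equation}
\label{norm}
\gamma_{n+1}=\frac{\alpha_{n+1}}{R_n},\qquad R_n=1+\max_{k\leq n}\|\lambda_k\|.
\end{equation}
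Rescaling a stochastic approximation by a quantity observed along the run is an
old stabilization device, see \emph{e.g.}~\cite{andra}. Here it finds the right
time scale by itself.

\begin{theorem}
\label{th:norm}
Let Assumptions~\ref{mom} and~\ref{rep} hold, and let
$(\alpha_n)\in\ell^2\setminus\ell^1$ be deterministic, positive and
nonincreasing. Then the steps~\eqref{norm} satisfy Assumption~\ref{step} and
$(S_2)$, hence also $(S_1)$ and $(S_0)$.
\end{theorem}

We finally turn to rates, for the problem of minimizing $\sF$ on a set $K$ under
the constraint $\sL x=\sfc$, where $\sfc=\bE_\mu c$. Let $\cP$ be the class of the
models, in any dimensions, such that:
\begin{itemize}
\item $g=\iota_K$, where $K$ is a nonempty closed convex subset of the unit ball,
and $p(s,\lambda)=\ps{c(s),\lambda}$;
\item $f(s,\cdot)$ is $1$-Lipschitz, $\|L(s)\|\leq1$ and $\|c(s)\|\leq1$;
\item there is $\lambda_\star$ with $\|\lambda_\star\|\leq1$ such that
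$\sF(x)+\ps{\lambda_\star,\sL x-\sfc-v}\geq\sJ_\star$ on $K$.
\end{itemize}
The quality of an estimate $(\hat x,\hat v)$ is measured by the three errors
\begin{equation}
\label{errors}
|\sF(\hat x)-\sJ_\star|,\qquad\|\sL\hat x-\sfc-v\|,\qquad\|\hat v-v\|.
\end{equation}

\begin{theorem}
\label{th:rate}
\begin{enumerate}[(i)]
\item For a model in $\cP$, run $N$ iterations of~\eqref{algo} from $x_0\in K$
and $\lambda_0=0$, with the steps~\eqref{norm} and $\alpha_n=N^{-1/2}$. Let
$\hat x=\bar x_N$ and $\hat v=\lambda_N/\tau_N$. Then each error
in~\eqref{errors} has expectation at most
\[
C\bigl(N^{-1/2}+\|v\|^{1/2}N^{-1/4}\bigr),
\]
where $C$ is an absolute constant.
\item Let $N^{-1/2}\leq\delta\leq1$. There are two models in $\cP$ with
$\|v\|\leq\delta$, which differ only by the law $\mu$, with the following
property. For every estimator $(\hat x,\hat v)$ based on $\xi_1,\dots,\xi_N$,
each error in~\eqref{errors} has expectation at least $\delta^{1/2}N^{-1/4}/8$
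under one of the two models.
\end{enumerate}
\end{theorem}

The slow rate needs both infeasibility and the sampling of $\sL$. Indeed, the
bound in (i) is $CN^{-1/2}$ when $v=0$, and its proof shows that constant steps
give $CN^{-1/2}$ for every $v$ when $L$ is deterministic.

\section{Proof of Theorem~\ref{th:main}}
\label{sec:main}

We first recall some classical facts. A series $\sum U_n$ of nonnegative adapted
variables converges a.s.\ on the event $\{\sum\bE_nU_{n+1}<\infty\}$. A square
integrable martingale converges a.s.\ on the event where the conditional
variances of its increments are summable. If $0<Q_n\uparrow\infty$ and
$\sum U_n/Q_n$ converges, then $\sum_{k\leq n}U_k=o(Q_n)$ (Kronecker's lemma).
Lastly, if nonnegative adapted variables satisfy
$\bE_nV_{n+1}\leq(1+a_n)V_n+b_n$, then $V_n$ has a.s.\ a finite limit on the
event $\{\sum(a_n+b_n)<\infty\}$ (Robbins and Siegmund~\cite{rs}).

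As in the deterministic theory~\cite{adll,bm}, the iterates will be compared
with a point moving along a ray of direction $v$. Since~\eqref{cfp} may have no
multiplier, we work with a family of minorants of $\sJ$. Let $\Theta$ be the
convex set of the triples $\theta=(\varphi,\kappa,\lambda)$, where
$(\varphi,\kappa)\in\mcL^2(\mu)\times\mcL^1(\mu)$ satisfies~\eqref{minor} and
$\lambda\in\dom\sP$. Define the finite convex function
\[
\sJ_\theta(x)=\sF(x)+\ps{\bE_\mu\varphi,x}+\bE_\mu\kappa
+\ps{\lambda,\sL x-v}-\sP(\lambda),
\]
which is concave with respect to $\theta$.

\begin{lemma}
\label{lem:minor}
\begin{enumerate}[(a)]
\item $\sJ=\sup_{\theta\in\Theta}\sJ_\theta$.
\item For each $\varepsilon>0$, there is $\theta$ such that
$\sJ_\theta+\varepsilon\|\cdot-x_\star\|$ is bounded below. If $\cZ$ is bounded,
this is also true for $\varepsilon=0$.
\item If $\cZ$ is bounded and $R>0$, there are $\theta_1,\dots,\theta_k$ such
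that the infimum of $\max_i\sJ_{\theta_i}$ on $\{\dist(\cdot,\cZ)\geq R\}$ is
larger than $\sJ_\star$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The supremum over $\lambda$ produces $\sH(\sL x-v)$. It remains to see that
the supremum over $(\varphi,\kappa)$, which is at most $\sG(x)$, equals $\sG(x)$.
After subtracting from $g$ the minorant given by Assumption~\ref{mom}, we may
suppose that $g\geq0$. The Moreau envelope
$g_k(s,x)=\min_w g(s,w)+\frac k2\|x-w\|^2$ satisfies
\[
\frac1{2k}\|\nabla g_k(s,x)\|^2\leq g_k(s,x)\leq
g(s,x_\star)+\frac k2\|x-x_\star\|^2,
\]
and the right hand side is integrable. Hence the tangent to $g_k(s,\cdot)$ at $x$
is an admissible pair $(\varphi,\kappa)$. Since $g_k\uparrow g$, we conclude by
monotone convergence.

(b) Put $h_\theta=\sJ_\theta+\varepsilon\|\cdot-x_\star\|$. In both cases, there
is a sphere centered at $x_\star$ on which $\sup_\theta h_\theta>\sJ_\star$. By
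compactness, a finite maximum $h=\max_{i\leq k}h_{\theta_i}$ exceeds $\sJ_\star$
on this sphere. As $h$ is convex and $h(x_\star)\leq\sJ_\star$, it also exceeds
$\sJ_\star$ outside the ball. Thus $M=\inf h$ is finite. The open convex set
$\{t\in\bR^k:\exists x,\ \forall i,\ t_i>h_{\theta_i}(x)\}$ does not contain
$(M,\dots,M)$. By separation, there is a probability vector $(w_i)$ such that
$\sum w_ih_{\theta_i}\geq M$. By concavity, $\theta=\sum w_i\theta_i$ is
suitable.

(c) In the same way, a finite maximum of functions $\sJ_\theta$ has a minimum
larger than $\sJ_\star$ on the compact set $\{\dist(\cdot,\cZ)=R\}$. This maximum
is convex and is at most $\sJ_\star$ on $\cZ$, so the bound extends to
$\{\dist(\cdot,\cZ)\geq R\}$.
\end{proof}

Fix $\theta=(\varphi,\kappa,\lambda)\in\Theta$, and set
\[
y_n=\lambda_n-\tau_nv,\qquad z_n=(x_n-x_\star,\,y_n-\lambda),\qquad
V_n=\|z_n\|^2,
\]
\[
d_{n+1}=\begin{bmatrix}
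\wn f(\xi_{n+1},x_n)+L(\xi_{n+1})^T\lambda_n+\tau_n\nu(\xi_{n+1})
+\varphi(\xi_{n+1})\\
\psi(\xi_{n+1})+v-L(\xi_{n+1})x_n
\end{bmatrix}.
\]

\begin{lemma}
\label{lem:step}
There is a function $r\geq0$ with $\bE_\mu r=\sJ_\star-\sJ_\theta(x_\star)$ such
that, a.s.,
\begin{align}
V_{n+1}&\leq\|z_n-\gamma_{n+1}d_{n+1}\|^2+2\gamma_{n+1}r(\xi_{n+1}),
\label{one}\\
\ps{\bE_nd_{n+1},z_n}&\geq\sJ_\theta(x_n)-\sJ_\theta(x_\star),\label{drift}\\
\bE_n\|d_{n+1}\|^2&\leq C(1+V_n+\sigma^2\tau_n^2).\label{var}
\end{align}
\end{lemma}

\begin{proof}
For $t\geq0$, introduce the integrands
\begin{align*}
\tilde g_t(s,x)&=g(s,x)-\ps{\varphi(s),x}-\kappa(s)-t\ps{\nu(s),x-x_\star},\\
\tilde p(s,w)&=p(s,w)+p^\star(s,\psi(s))-\ps{\psi(s),w}.
\end{align*}
They are nonnegative for almost every $s$. Put
$r(s)=\tilde g_0(s,x_\star)+\tilde p(s,\lambda)$. By Assumption~\ref{rep}, $r$ has
the announced mean.

By~\eqref{normal} and $\sP=\sH^\star$, we have
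$\sP(\lambda+tv)\leq\sP(\lambda)+t\ps{u_\star,v}$. This means that
$\bE_\mu\tilde p(\cdot,\lambda+tv)\leq\bE_\mu\tilde p(\cdot,\lambda)$. By Fatou's
lemma, $\liminf_k\tilde p(s,\lambda+kv)<\infty$ a.e. For such an $s$, convexity
gives
\begin{equation}
\label{recess}
\tilde p(s,\lambda+tv)\leq\tilde p(s,\lambda)\quad\text{for all }t\geq0.
\end{equation}

Write $\gamma=\gamma_{n+1}$, $s=\xi_{n+1}$ and $d_{n+1}=(d',d'')$. Moving the
linear terms out of the proximity operators, we can rewrite~\eqref{algo} as
\[
x_{n+1}=\prox_{\gamma\tilde g_{\tau_n}(s,\cdot)}(x_n-\gamma d'),\qquad
\lambda_{n+1}=\prox_{\gamma\tilde p(s,\cdot)}(\lambda_n+\gamma v-\gamma d'').
\]
Every nonnegative $h\in\Gamma_0$ satisfies
$\|\prox_{\gamma h}(u)-w\|^2\leq\|u-w\|^2+2\gamma h(w)$. We use this with
$w=x_\star$ in the first update and with $w=\lambda+\tau_{n+1}v$ in the second.
Together with~\eqref{recess}, this gives~\eqref{one}.

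Next, $\bE_nd'=\bE_\mu\wn f(\cdot,x_n)+\sL^Ty_n+\bE_\mu\varphi$ and
$\bE_nd''=-\sL(x_n-x_\star)$. The terms containing $y_n$ cancel in the scalar
product with $z_n$. Since $\bE_\mu\wn f(\cdot,x_n)\in\partial\sF(x_n)$, we
get~\eqref{drift}. Finally, \eqref{var} follows from the identity
$L(s)^T\lambda_n+\tau_n\nu(s)=L(s)^Ty_n+\tau_n(L(s)^Tv+\nu(s))$.
\end{proof}

This lemma does not use $\tau_n\to\infty$. Expanding~\eqref{one} and summing, we
obtain
\begin{equation}
\label{master}
V_n+2B_n\leq V_0+2\sum_{k=1}^n\gamma_k\bigl(r(\xi_k)-\bE_\mu r\bigr)
+\sum_{k=1}^n\eta_k,
\end{equation}
where
\begin{gather*}
B_n=\sum_{k=0}^{n-1}\gamma_{k+1}\bigl(\sJ_\theta(x_k)-\sJ_\star\bigr),\\
\eta_{k+1}=-2\gamma_{k+1}\ps{d_{k+1}-\bE_kd_{k+1},z_k}
+\gamma_{k+1}^2\|d_{k+1}\|^2 .
\end{gather*}

\begin{lemma}
\label{lem:self}
Let $j\in\{0,1\}$ and $Q_n=1+\tau_n^{2-j}+\max_{k\leq n}V_k$. Under $(S_j)$, the
right hand side of~\eqref{master} is a.s.\ $o(Q_n)$.
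\end{lemma}

\begin{proof}
By~\eqref{var}, $\bE_n\|d_{n+1}\|^2/Q_n\leq C(1+\sigma^2\tau_n^j)$. Hence
$\sum\gamma_{n+1}^2\bE_n\|d_{n+1}\|^2/Q_n$ is a.s.\ finite. As $V_n\leq Q_n$, this
series controls both the conditional variances of the first term of
$\eta_{n+1}/Q_n$ and the conditional means of the second term. Thus
$\sum\eta_{n+1}/Q_n$ converges a.s., and $\sum_{k\leq n}\eta_k=o(Q_n)$ by
Kronecker's lemma.

Let $T_n=\sum_{k\leq n}(r(\xi_k)-\bE_\mu r)$ and $\varepsilon>0$. By the law of
large numbers, $|T_n|\leq\varepsilon n+K_\varepsilon$ for all $n$, with
$K_\varepsilon$ a.s.\ finite. The first sum in~\eqref{master} equals
$\gamma_nT_n+\sum_{k<n}(\gamma_k-\gamma_{k+1})T_k$. The steps being
nonincreasing, its modulus is at most $\varepsilon\tau_n+\gamma_1K_\varepsilon$.
It is therefore $o(\tau_n)$, hence $o(Q_n)$.
\end{proof}

We can now prove the three parts of the theorem. The asymptotic relations below
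hold a.s.

\paragraph*{Part (i).}
Take $j=0$, $\varepsilon\in(0,1/2)$, and $\theta$ as in
Lemma~\ref{lem:minor}(b). Then
\[
-B_n\leq C\tau_n+\varepsilon\tau_n\sqrt{Q_n}\leq(\varepsilon+o(1))Q_n .
\]
By Lemma~\ref{lem:self}, $V_n\leq(2\varepsilon+o(1))Q_n$. Since
$Q_n\uparrow\infty$, the same bound holds for $\max_{k\leq n}V_k$. Therefore
\[
\limsup_n\frac{\|x_n\|^2+\|y_n\|^2}{\tau_n^2}
=\limsup_n\frac{V_n}{\tau_n^2}\leq\frac{2\varepsilon}{1-2\varepsilon},
\]
and we let $\varepsilon\to0$ along a sequence. As a consequence, the shifted
average $\tilde x_n=\tau_n^{-1}\sum_{k=0}^{n-1}\gamma_{k+1}x_k$ satisfies
\begin{equation}
\label{shift}
\|\bar x_n-\tilde x_n\|\leq\frac{2\gamma_1}{\tau_n}\max_{k\leq n}\|x_k\|
\longrightarrow0,
\end{equation}
so that we may work with $\tilde x_n$.

\paragraph*{Part (ii).}
Take $j=1$, and suppose only that some $\sJ_\theta$ is bounded below. For this
$\theta$, Lemma~\ref{lem:self} gives $V_n\leq C\tau_n+o(Q_n)$, whence
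$Q_n=O(\tau_n)$. Changing $\theta$ only translates $z_n$ by a constant, so
$Q_n=O(\tau_n)$ for every $\theta$. Applying the lemma again, we get
$B_n\leq o(\tau_n)$. By Jensen's inequality,
\begin{equation}
\label{limsup}
\text{for each }\theta\in\Theta,\qquad
\limsup_n\sJ_\theta(\tilde x_n)\leq\sJ_\star\quad\text{a.s.}
\end{equation}
When $\cZ$ is bounded, Lemma~\ref{lem:minor}(b) shows that~\eqref{limsup} holds.
Lemma~\ref{lem:minor}(c) then shows that, for each $R>0$, we eventually have
$\dist(\tilde x_n,\cZ)<R$.

\paragraph*{Part (iii).}
Let $x\in\cZ$. We claim that Assumption~\ref{rep} holds at $x$, with the same
$\nu$ and with $\psi=\varphi_p$. First, $\ps{\nu,x-x_\star}\leq0$ a.e., while the
mean $\ps{\sL^Tv,x_\star-x}$ of this function is nonnegative by~\eqref{normal}
applied at $x$. The function thus vanishes a.e., and
$\nu(s)\in N_{\dom g(s,\cdot)}(x)$. Second, integrating the subgradient
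inequality gives $\lambda_\star\in\dom\sP$ and
$\sL x-v\in\partial\sP(\lambda_\star)$. Hence
\[
\bE_\mu p^\star(\cdot,\varphi_p)=\ps{\sL x-v,\lambda_\star}-\sP(\lambda_\star)
=\sH(\sL x-v),
\]
which proves the claim.

Apply Lemma~\ref{lem:step} at $x$ with
$\theta=(\varphi_g,\,g(\cdot,x)-\ps{\varphi_g,x},\,\lambda_\star)$. We have
$\sJ_\theta(x)=\sJ_\star$, so $r=0$. Moreover, $x$ minimizes $\sJ_\theta$
by~\eqref{mult}. It follows that
\[
\bE_nV_{n+1}\leq(1+C\gamma_{n+1}^2)V_n+C\gamma_{n+1}^2(1+\sigma^2\tau_n^2).
\]
Under $(S_2)$, the sequence $\|x_n-x\|^2+\|y_n-\lambda_\star\|^2$ therefore
converges. This gives the boundedness. By subtraction, $\ps{x_n,x-x_\star}$
converges for each $x\in\cZ$. Using finitely many such points, we see that the
projection of $x_n$ on the linear span of $\cZ-x_\star$ converges, and so does
that of $\tilde x_n$. Thus $(\tilde x_n)$ has at most one cluster point in $\cZ$.

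We have just found a function $\sJ_\theta$ which is bounded below, and $(S_2)$
implies $(S_1)$. Hence~\eqref{limsup} holds. The open sets
$\{\sJ_\theta>\sJ_\star\}$ cover $\Hx\setminus\cZ$, and countably many of them
suffice. So all the cluster points of the bounded sequence $(\tilde x_n)$ are in
$\cZ$, and the proof is complete.

\begin{remark}
\label{rem:res}
When $p(s,\lambda)=\ps{c(s),\lambda}$ with $c\in\mcL^2(\mu)$, summing the dual
updates gives
\begin{equation}
\label{resid}
y_n=\lambda_0+\tau_n(\sL\tilde x_n-\sfc-v)+M_n,
\end{equation}
where $M_n=\sum_{k<n}\gamma_{k+1}\bigl((L(\xi_{k+1})-\sL)x_k-c(\xi_{k+1})
+\sfc\bigr)$. By Part (i), the increments of this martingale, divided by
$\tau_{k+1}$, have conditional variances $O(\gamma_{k+1}^2)$. Hence
$M_n=o(\tau_n)$, and $\sL\bar x_n-\sfc\to v$ under $(S_0)$ alone. What large steps
can spoil is the choice among the points of least violation. This explains the
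equal means in Theorem~\ref{th:sharp}(i).
\end{remark}

\section{Proof of Theorem~\ref{th:sharp}}
\label{sec:sharp}

\paragraph*{Part (i).}
Put $\zeta=\xi'-\xi''$ and $q=\bE_\mu\zeta^2$. The variable $\zeta$ is centered.
Since the variances differ, $q>0$ and $t_\circ\neq1/2$. We have $\sL x=m$ on
$\Delta$, and $\sF(t,1-t)=q(t-t_\circ)^2$ up to a constant. This gives $v$ and
$\cZ$. The first coordinate of $\Pi_\Delta(w_1,w_2)$ is
$\Pi_{[0,1]}((1+w_1-w_2)/2)$, so that
\[
t_{n+1}=\Pi_{[0,1]}(t_n+D_{n+1}),\qquad
D_{n+1}=-\gamma_{n+1}\zeta_{n+1}\bigl(\ps{x_n,\xi_{n+1}}+\lambda_n/2\bigr).
\]
Let
\[
\omega_n=\frac{v^2\gamma_1^3}{8(1-a)^2}(n+1)^{2-3a}.
\]
This sequence is nondecreasing, and $1/\omega_n\to b$. By
Theorem~\ref{th:main}(i), $\gamma_{n+1}\lambda_n^2/8\sim\omega_n$ a.s. The returns
being bounded, we have a.s.
\begin{equation}
\label{D}
\begin{gathered}
|D_{n+1}|\leq C\gamma_{n+1}(1+|\lambda_n|)\to0,\qquad
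\bE_nD_{n+1}=-q\gamma_{n+1}(t_n-t_\circ),\\
\bE_nD_{n+1}^2\sim2q\gamma_{n+1}\omega_n,\qquad
\bE_n(D_{n+1}^\pm)^2\geq q_0\gamma_{n+1}\omega_n\ \text{ for large }n,
\end{gathered}
\end{equation}
where $q_0=\min(\bE_\mu(\zeta^+)^2,\bE_\mu(\zeta^-)^2)>0$.

Let $\pi_n=\tau_n^{-1}\sum_{k<n}\gamma_{k+1}\delta_{t_k}$. This measure differs
from the one in the statement by $O(1/\tau_n)$ in total variation. We identify
its limit with test functions, as done in~\cite{lp} for Euler schemes with
decreasing steps. Let $u\in C^1(\bR)$ be constant on $(-\infty,0]$ and on
$[1,\infty)$. Then $u(t_{n+1})=u(t_n+D_{n+1})$. Put
\[
A_n(u)=\frac{\bE_nu(t_n+D_{n+1})-u(t_n)}{\gamma_{n+1}\omega_n}.
\]
By summation by parts, $\sum_{k<n}(u(t_{k+1})-u(t_k))/\omega_k$ is bounded. Its
difference with $\sum_{k<n}\gamma_{k+1}A_k(u)$ is a martingale. By~\eqref{D}, the
increments of this martingale, divided by $\tau_{k+1}$, have conditional
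variances $O(\gamma_{k+1}^2)$ a.s. Kronecker's lemma yields
\begin{equation}
\label{test}
\frac1{\tau_n}\sum_{k<n}\gamma_{k+1}A_k(u)\longrightarrow0\quad\text{a.s.}
\end{equation}

We first show that no mass accumulates at the end points. For
$\varepsilon\in(0,1/8)$, choose $u$ with $u''=1$ on
$(0,2\varepsilon)\cup(1-2\varepsilon,1)$ and
$u''=-4\varepsilon/(1-4\varepsilon)$ on $(2\varepsilon,1-2\varepsilon)$. This is
compatible with $u'(0)=u'(1)=0$, and $|u'|\leq2\varepsilon$. The remainder
$u(t+D)-u(t)-u'(t)D$ is always at least $-4\varepsilon D^2$. When
$|D|\leq\varepsilon$, it is at least $(D^+)^2/2$ for $t\in[0,\varepsilon]$, and at
least $(D^-)^2/2$ for $t\in[1-\varepsilon,1]$. By~\eqref{D}, for large $n$,
\[
A_n(u)\geq\frac{q_0}2\,\mathbf 1_{\{t_n\notin(\varepsilon,1-\varepsilon)\}}
-C\varepsilon,
\]
with $C$ independent of $\varepsilon$. By~\eqref{test},
$\limsup\pi_n([0,\varepsilon]\cup[1-\varepsilon,1])\leq2C\varepsilon/q_0$. Hence,
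a.s., no cluster point of $(\pi_n)$ charges $\{0,1\}$.

Now let $h$ be continuous on $[0,1]$, with $h(0)=h(1)=0$ and $\int h\,d\pi=0$.
Define $u$ by $u'(t)=\rho(t)^{-1}\int_0^th\rho$ on $[0,1]$ and $u'=0$ elsewhere.
Then $u''-b(t-t_\circ)u'=h$ on $[0,1]$, and both $u'$ and $u''$ vanish at $0$ and
$1$. So $u''$ is uniformly continuous on $\bR$. Taylor's formula and~\eqref{D}
give
\[
A_n(u)=qu''(t_n)-\frac q{\omega_n}(t_n-t_\circ)u'(t_n)+o(1)=qh(t_n)+o(1).
\]
By~\eqref{test}, $\int h\,d\pi_n\to0$ a.s. By separability, this holds a.s.\ for
all such $h$ at once. The restriction to $(0,1)$ of any cluster point of $(\pi_n)$
is therefore proportional to $\pi$. By the previous paragraph, this cluster point
is $\pi$.

The first coordinate of $\bar x_n$ thus tends to the mean of $\pi$. If $b=0$, this
mean is $1/2\neq t_\star$. If $b>0$, it lies in $(0,1)$, and it differs from
$t_\circ$ because $\int_0^1(t-t_\circ)\rho(t)\,dt=(\rho(0)-\rho(1))/b\neq0$. It is
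again different from $t_\star$.

\paragraph*{Part (ii).}
Here $\sL=0$ and $\sH=\iota_{\{-1\}}$, so that $v=\sigma=1$ and $\sJ=0$. The
algorithm reads
\[
x_{n+1}=x_n-\gamma_{n+1}(\tau_n+y_n)\xi_{n+1},\qquad
y_{n+1}=y_n+\gamma_{n+1}x_n\xi_{n+1}.
\]
With $V_n=x_n^2+y_n^2$, we get
$\bE V_{n+1}\leq(1+2\gamma_{n+1}^2)\bE V_n+2\gamma_{n+1}^2\tau_n^2$. Hence
$\bE y_n^2\leq C\sum_{k<n}\gamma_{k+1}^2\tau_k^2=o(\tau_n^2)$ by Kronecker's
lemma. Moreover,
\[
\bar x_n=-\sum_{k<n}\Bigl(1-\frac{\tau_k}{\tau_n}\Bigr)
\gamma_{k+1}(\tau_k+y_k)\xi_{k+1}.
\]
Let $s_n^2=\sum_{k<n}(1-\tau_k/\tau_n)^2\gamma_{k+1}^2\tau_k^2$. Since $(S_2)$
fails, $s_n\to\infty$ by monotone convergence. The terms containing $y_k$ are
orthogonal, and their sum has second moment $o(s_n^2)$. The other terms are
independent, centered, and bounded by $\gamma_{k+1}\tau_k\leq\sum_i\gamma_i^2$.
By Lindeberg's theorem, $\bar x_n/s_n$ converges in law to a standard Gaussian
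variable. The result follows.

\section{Proofs of Theorems~\ref{th:norm} and~\ref{th:rate}}
\label{sec:norm}

\paragraph*{Theorem~\ref{th:norm}.}
The steps~\eqref{norm} are predictable and nonincreasing, and they satisfy
$(S_0)$. Fix any $\theta\in\Theta$. Since $\sJ_\theta$ has an affine minorant,
Lemma~\ref{lem:step} gives
\[
\bE_nV_{n+1}\leq V_n+C\gamma_{n+1}(1+V_n)
+C\gamma_{n+1}^2(1+V_n+\sigma^2\tau_n^2).
\]
On the event $\{\sup\tau_n<\infty\}$, the Robbins--Siegmund theorem shows that
$(V_n)$, and hence $(R_n)$, is a.s.\ bounded. This forces $\sum\gamma_n=\infty$,
because $(\alpha_n)\notin\ell^1$. The event is thus negligible, and
Assumption~\ref{step} holds. If $v=0$, then $\sigma=0$ and $(S_2)$ is clear. If
$v\neq0$, Theorem~\ref{th:main}(i) gives $\tau_n=O(R_n)$ a.s. Hence
$\gamma_{n+1}\tau_n=O(\alpha_{n+1})$, and $(S_2)$ holds again.

\paragraph*{Theorem~\ref{th:rate}(i).}
All the constants are now absolute. The set $\cZ$ is nonempty by compactness, and
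$\|v\|\leq2$. We use~\eqref{master} with $\nu=-\sL^Tv$, $\psi=c$ and
$\theta=(0,0,\lambda_\star)$. Then
$\sJ_\theta(x)=\sF(x)+\ps{\lambda_\star,\sL x-\sfc-v}$, $r=0$, $B_n\geq0$ and
$V_0\leq5$. Put
\[
W_n=1+\max_{k\leq n}(V_k+2B_k).
\]
Since $\tau_n\|v\|\leq\|\lambda_n\|+\|y_n\|$ and $\|y_n\|\leq2\sqrt{W_n}$, we have
$\|d_{n+1}\|\leq5+2\|\lambda_n\|+2\sqrt{W_n}$. By~\eqref{norm},
\begin{equation}
\label{small}
\gamma_{n+1}\|d_{n+1}\|\leq C\sqrt{W_n/N}.
\end{equation}
The two terms of $\eta_{k+1}$ are thus bounded by $CW_k/\sqrt N$ and $CW_k/N$
respectively. In~\eqref{master}, we apply Doob's inequality to the sum of the
first terms, and the Cauchy--Schwarz inequality to the sum of the second ones.
This gives
\[
\bE W_n^2\leq C+\frac CN\sum_{k<n}\bE W_k^2\qquad(n\leq N).
\]
By the discrete Gronwall lemma, $W:=W_N$ satisfies $\bE W^2\leq C$.

We next bound $\tau_N$ from below. We have $R_N\leq3\sqrt W+\tau_N\|v\|$ and
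$\tau_NR_N\geq\sqrt N$. So one of the numbers $3\sqrt W\tau_N$ and
$\|v\|\tau_N^2$ is at least $\sqrt N/2$, and
\begin{equation}
\label{tau}
\frac1{\tau_N}\leq6\sqrt W\,\bigl(N^{-1/2}+\|v\|^{1/2}N^{-1/4}\bigr).
\end{equation}
The martingale in~\eqref{resid} satisfies $\bE\|M_N\|^2\leq C$, since
$\gamma_n\leq N^{-1/2}$. By~\eqref{resid} and Jensen's inequality,
\begin{gather*}
\|\hat v-v\|\leq\frac{2\sqrt W}{\tau_N},\qquad
\|\sL\tilde x_N-\sfc-v\|\leq\frac{2\sqrt W+\|M_N\|}{\tau_N},\\
0\leq\sF(\tilde x_N)-\sJ_\star+\ps{\lambda_\star,\sL\tilde x_N-\sfc-v}
\leq\frac{B_N}{\tau_N}\leq\frac W{\tau_N}.
\end{gather*}
The inequality in~\eqref{shift} gives $\|\bar x_N-\tilde x_N\|\leq2/\tau_N$, and
$\sF$ and $\sL$ are $1$-Lipschitz. Each error in~\eqref{errors} is therefore at
most $C(W+\|M_N\|)/\tau_N$. We conclude with~\eqref{tau}, because
$\bE[\sqrt W(W+\|M_N\|)]\leq C$.

When $L$ is deterministic, $L^T\lambda_n+\tau_n\nu=\sL^Ty_n$.
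Then~\eqref{small} also holds for the constant steps $\gamma_n=N^{-1/2}$. For
these steps $\tau_N=\sqrt N$, and the same argument gives the bound $CN^{-1/2}$.

\paragraph*{Theorem~\ref{th:rate}(ii).}
We use Le Cam's two point method~\cite[Chap.~2]{tsy}. Put
\[
\chi=\frac1{4\sqrt N},\qquad
\varepsilon=\frac{\sqrt{\delta\chi}}2=\frac{\delta^{1/2}N^{-1/4}}4 .
\]
Let $\Hx=\bR$, $K=[-1,1]$, $\Hl=\bR^2$ and $\Xi=\{-1,1\}$, and let $\mu_\pm$ be the
law on $\Xi$ with mean $\pm\chi$. Set
\[
f(s,x)=\varepsilon x,\qquad L(s)x=(\varepsilon x,\ sx/2),\qquad
c(s)=(0,-\delta).
\]
Under $\mu_\pm$, we have $\sL x-\sfc=(\varepsilon x,\ \delta\pm\chi x/2)$. The
squared norm of this vector is minimal on $\bR$ at $\mp2\delta/(\delta+\chi)$.
As $\chi\leq\delta$, its only minimizer on $K$ is $\mp1$. Therefore
\[
\cZ=\{\mp1\},\qquad\sJ_\star=\mp\varepsilon,\qquad
v=(\mp\varepsilon,\ \delta-\chi/2).
\]
Comparing with $x=0$ gives $\|v\|\leq\delta$. For $\lambda_\star=(-1,0)$, the
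function $\sF+\ps{\lambda_\star,\sL\cdot-\sfc-v}$ is constant and equal to
$\sJ_\star$. Both models thus belong to $\cP$.

Under $\mu_\pm$, each error in~\eqref{errors} is at least $\varepsilon|T\pm1|$,
where $T=\hat x$ for the first two errors, and $\varepsilon T$ is the first
coordinate of $\hat v$ for the third. The Kullback--Leibler divergence between
$\mu_+^{\otimes N}$ and $\mu_-^{\otimes N}$ is
\[
N\chi\log\frac{1+\chi}{1-\chi}\leq\frac{2N\chi^2}{1-\chi}\leq\frac16 .
\]
By Pinsker's inequality, their total variation distance is less than $1/2$. Since
$|T+1|+|T-1|\geq2$, we get $\bE_+|T+1|+\bE_-|T-1|\geq1$. One of the two expected
errors is therefore at least $\varepsilon/2$, as claimed.

\begin{remark}
Theorem~\ref{th:sharp} shows that $(S_2)$ is necessary among all deterministic
nonincreasing steps in $\ell^2\setminus\ell^1$, whereas $(S_1)$ is only shown to
be sharp among power steps. The limit for $a\leq2/3$ has only been identified
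for two assets. In higher dimensions, one expects the invariant law of a
reflected diffusion, which need not be explicit. Finally, the case
where~\eqref{cfp} has no solution, which includes the infeasible problems with
$v=0$, is not covered.
\end{remark}

\end{document}
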